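# ALMOST SURE EXISTENCE OF EXPONENTIAL POLYNOMIAL DENSITY ESTIMATES IN SEVERAL VARIABLES

Claude

*Autonomous unpublished manuscript*

Let a sample of size $n$ be drawn from a strictly positive density on a cube, or any convex body, in $R^d$. Suppose the logarithm of the density is fitted by maximum likelihood with a polynomial of total degree at most $D$, so that there are $m=\binom{D+d}{d}-1$ parameters. The least $n$ for which the estimate exists with probability one is found for every pair $(d,D)$ except eight, all having $D\in\{5,7,9\}$ and $d\le 6$. It is $[m/(d+1)]+1$, unless $D=2,3$, when it is $d+1$, or $D=4$ and $d=2,3,4$, when it is $6,10,15$. The main step is a deformation theorem which moves the nondegenerate zeroes of a suitable nonnegative polynomial into general position.

*AMS subject classifications.* Primary 62G07; Secondary 62F10, 14N07, 14P05.

*Key words and phrases.* Exponential families, restricted maximum likelihood estimation, maximum likelihood threshold, nonnegative polynomials, Waring rank.

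## 1. Introduction.

Let $\Omega$ be a compact convex subset of $R^d$ with nonempty interior, and let $X_1,\dots,X_n$ be independent observations from a strictly positive density $f$ on $\Omega$. Write $\mathscr P_D$ for the space of real polynomials of total degree at most $D$, where $D\ge1$, and put $m=\binom{D+d}{d}-1$. Let $\phi_0,\dots,\phi_m$ be a basis of $\mathscr P_D$ which is orthonormal over $\Omega$, with $\phi_0$ constant. On $[-1,1]^d$ one may take products of Legendre polynomials. The restricted maximum likelihood estimate $\tau_n^*$ is the point of $R^m$, if there is one, which maximizes the likelihood in the family

$$p_m(y\mid\tau)=\exp\Big[\sum_{i=1}^m\tau_i\phi_i(y)-\Psi_m(\tau)\Big],\qquad y\in\Omega. \tag{1.1}$$

For $d=1$, Crain [12] proved that $\tau_n^*$ exists almost surely if $n>[m/2]+1$, where brackets denote the integer part. His argument rests on a regularity condition, which bounds the number of points at which a nonconstant polynomial attains its maximum. Convergence rates were obtained later by Barron and Sheu [5], and in several variables by Wu [19]. For $d\ge2$ and $D\ge2$ the regularity condition fails, since a polynomial may attain its maximum along a hypersurface. We ask what then replaces $[m/2]+1$.

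**Definition 1.1.** Let

$$\nu(d,D)=\begin{cases} d+1, & D=2,3,\\ \binom{d+2}{2}, & D=4 \text{ and } d=2,3,4,\\ [m/(d+1)]+1, & \text{otherwise.}\end{cases} \tag{1.2}$$

Let $\mathscr E$ consist of the eight pairs

$$(d,D)=(2,5),\ (3,5),\ (4,5),\ (5,5),\ (6,5),\ (2,7),\ (3,7),\ (2,9).$$

Our answer, Theorem 5.1, is that *for $(d,D)\notin\mathscr E$ the estimate exists almost surely if and only if $n\ge\nu(d,D)$.* For the pairs in $\mathscr E$ we prove sufficiency only. When $D\ne3$, $\nu(d,D)$ is the generic Waring rank: the number of $D$th powers of linear forms needed to write a general complex form of degree $D$ in $d+1$ variables.

The estimate fails to exist exactly when a nonzero polynomial, nonnegative on $\Omega$, vanishes on the sample. Each interior zero of such a polynomial imposes $d+1$ linear conditions. Sufficiency therefore follows quickly from the interpolation theorem of Alexander and Hirschowitz [1].

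The substance of the paper is necessity. With $[m/(d+1)]$ points the linear conditions typically leave a space of dimension at most $d+1$. We must show that this small space has a nonzero *nonnegative* member for a whole open set of samples. Counting dimensions cannot show this. For cubics, indeed, the count suggests about $d^2/6$ observations, while $d+1$ suffice.

**Remark 1.1.** The only earlier lower bound known to us is the classical one obtained from squares, which shows that $\binom{[D/2]+d}{d}$ observations are needed (Lemma 2.4). For fixed $d$ and large $D$ it is too small by a factor tending to $2^d/(d+1)$. Blekherman, Iliman and Kubitzke [7] found the dimension of the cone of nonnegative forms vanishing on a general set, for sets within the range of squares. Nonnegative polynomials with many more zeroes are known, but in special position, such as on a grid (Choi, Lam and Reznick [11], di Dio and Kummer [13]). A random sample avoids such positions.

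**Remark 1.2.** For Gaussian graphical models the corresponding number is called the maximum likelihood threshold. It is bounded above by an algebraic generic rank (Uhler [18], Gross and Sullivant [14]), and our proof of sufficiency follows the same principle. That bound can be strict (Blekherman and Sinn [8]). Bernstein, Gortler and Theran [6] showed that the dimension count is correct for *generic* linear concentration models. The family (1.1) is fixed, so genericity of the model is not available here.

Section 2 proves sufficiency. Section 3 contains the deformation theorem, and Section 4 applies it to a polynomial vanishing on a grid. Section 5 assembles the result.

## 2. The polynomial exponential family.

The first lemma is a form of the standard existence criterion (Barndorff-Nielsen [4]).

**Lemma 2.1.** *The estimate $\tau_n^*$ exists iff no nonzero $q\in\mathscr P_D$ is nonnegative on $\Omega$ and zero at all of $X_1,\dots,X_n$.*

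**Proof.** Let $\bar\phi$ be the sample mean of $\phi=(\phi_1,\dots,\phi_m)'$. The log likelihood divided by $n$ is the concave function

$$Q(\tau)=-\log\int_\Omega\exp[\tau'(\phi(y)-\bar\phi)]\,dy.$$

If $Q$ has a maximizer, its gradient vanishes there. The sample mean of each $q\in\mathscr P_D$ then equals $\int q(y)p_m(y\mid\tau_n^*)\,dy$, which is positive if $q$ is nonnegative and nonzero.

Conversely, suppose there is no $q$ as in the statement. For $\tau\neq0$, consideration of $q=\max_\Omega\tau'\phi-\tau'\phi$ gives $\tau'\bar\phi<\max_\Omega\tau'\phi$. Hence $Q(t\tau)\to-\infty$ as $t\to\infty$. The closed convex set $\{Q\ge Q(0)\}$ contains the origin and no ray from it. It is therefore compact, and $Q$ attains its maximum. ∎

**Definition 2.1.** For a configuration $x=(x_1,\dots,x_k)\in(R^d)^k=R^{dk}$ and a polynomial $q$, let

$$J_xq=\big(q(x_1),\dots,q(x_k);\ \nabla q(x_1),\dots,\nabla q(x_k)\big)\in R^k\times R^{dk}.$$

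Let $H_x(q)$ be the block diagonal $dk\times dk$ matrix whose $i$th block is the Hessian of $q$ at $x_i$. The same notation is used for complex points and polynomials.

We quote two results from algebraic geometry. In both, $J_z$ acts on the complex polynomials of degree at most $D$. A *general* $z\in(\mathbb C^d)^k$ is one lying outside a certain proper algebraic subset. The real points of such a subset have Lebesgue measure zero.

**Lemma 2.2** (Alexander and Hirschowitz [1]). *Let $D\ge4$. For general $z$, the map $J_z$ has rank $\min\{(d+1)k,\ m+1\}$, unless $D=4$ and $(d,k)=(2,5),(3,9)$ or $(4,14)$.*

**Lemma 2.3.** *Let $d\ge2$, $D\ge4$ and $(d+1)k\le m$, and suppose*

$$(d,D)\notin\{(2,4),(3,4),(4,4),(2,6)\}. \tag{2.1}$$

*For general $z$, a general member $w$ of $\ker J_z$ has an ordinary double point at each $z_i$; that is, $\det H_z(w)\ne0$.*

Lemma 2.3 is part of the classification of weakly defective Veronese varieties. For $d=2$ it is due to Arbarello and Cornalba [2] (see also Chiantini and Ciliberto [9]). For $d\ge3$ it is due to Ballico [3] and Mella [16]. The classification is summarized and completed in [10].

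**Theorem 2.1.** *For all $d,D\ge1$, the estimate $\tau_n^*$ exists almost surely if $n\ge\nu(d,D)$.*

**Proof.** Almost surely the sample $x=(X_1,\dots,X_n)$ lies in the interior of $\Omega$. A polynomial $q\in\mathscr P_D$ which is nonnegative on $\Omega$ and vanishes on the sample then satisfies $J_xq=0$. If $D=1$, this forces $q=0$. If $D\ge4$, then $J_x$ is almost surely injective by Lemma 2.2, and again $q=0$.

Let $D=2$ or $3$. On the line through two of its interior zeroes, $q$ has two double roots and so vanishes identically. Its zero set in the interior of $\Omega$ is therefore convex. Almost surely this set contains $d+1$ affinely independent points, and hence $q=0$. Lemma 2.1 completes the proof. ∎

**Lemma 2.4.** *If $n<\binom{[D/2]+d}{d}$, then any $n$ points are zeroes of a nonzero member of $\mathscr P_D$ which is nonnegative on $R^d$.*

**Proof.** Some nonzero polynomial of degree at most $[D/2]$ vanishes at the points. Take its square. ∎

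## 3. Deformation of nondegenerate zeroes.

The device of differentiating a family of singular hypersurfaces goes back to Terracini (see [9]), and we combine it here with positive definiteness. For irreducible nodal plane curves, nodes can also be moved into general position by using Harris's irreducibility theorem [15] together with [2]. The argument below works in every dimension.

We begin with a fact about trilinear forms. Subscripts on vectors denote components in a direct sum.

**Lemma 3.1.** *Let $K=K_1\oplus\dots\oplus K_k=M\oplus N$, where $k\geq2$, and suppose $M$ projects onto $K_i\oplus K_j$ for all $i\ne j$. Let $\theta(u,v,w)=\sum_i\theta_i(u_i,v_i,w_i)$, where $\theta_i$ is a symmetric trilinear form on $K_i$. If $\theta$ vanishes on $M\times M\times N$, then it vanishes on $K\times K\times N$.*

**Proof.** Let $P$ be the projection onto $N$ along $M$. For $\xi\in M$ and $u,v\in K$ the hypothesis gives

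$$\theta(\xi,Pu,v)=\theta(\xi,Pu,Pv)=\theta(\xi,u,Pv).$$

Take $v\in K_i$ and $u\in K_j$ with $j\neq i$. Then

$$\theta_i(\xi_i,(Pu)_i,v)=\theta_j(\xi_j,u,(Pv)_j).$$

We may choose $\xi$ with $\xi_j=0$ and $\xi_i$ arbitrary. Thus $\theta_i(\cdot,(Pu)_i,\cdot)=0$, and by linearity this holds for every $u\in K$ with $u_i=0$.

Given $\lambda\in N$, choose $\xi\in M$ with $\xi_i=\lambda_i$, and put $u=\lambda-\xi$. Then $u_i=0$ and $Pu=\lambda$. Hence $\theta_i(\cdot,\lambda_i,\cdot)=0$ for each $i$. ∎

**Theorem 3.1.** *Let $V$ be a finite-dimensional space of real polynomials on $R^d$, let $k\ge2$, and regard $J_x$ as a map on $V$ or on its complexification. Let $x^0\in R^{dk}$ and $p^0\in V$. Assume the following.*

(a) *There are $z\in(\mathbb C^d)^k$ and $w\in V\otimes\mathbb C$ such that $J_z$ is onto, $J_zw=0$ and $\det H_z(w)\ne0$.*

(b) *$J_{x^0}p^0=0$, and $H_{x^0}(p^0)$ is positive definite.*

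(c) *For all $i\ne j$, the values at $x_1^0,\dots,x_k^0$ and the first partial derivatives at $x_i^0$ and $x_j^0$ are $k+2d$ linearly independent functionals on $V$.*

*Then every neighborhood of $(x^0,p^0)$ in $R^{dk}\times V$ contains a pair $(x,p)$ such that $J_xp=0$ and $J_x$ is onto.*

**Proof.** Put $\ell=(d+1)k$ and $L_x=\ker J_x$. Assuming the conclusion false, we shall find polynomials which are singular along curves. Sliding the points along these curves will fill an open set of configurations, in conflict with (a).

*Step 1. Reduction to $\dim V=\ell+1$.* Since $J_z$ is onto, condition (a) persists when $z$ is moved slightly and $w$ is adjusted. We may therefore assume $J_zp^0\ne0$.

For $u=(u_1,\dots,u_\ell)\in(V\otimes\mathbb C)^\ell$, form the $\ell\times(\ell+1)$ matrix with columns $J_xp^0,J_xu_1,\dots,J_xu_\ell$. Let $w_{x,u}$ be the combination of $p^0,u_1,\dots,u_\ell$ whose coefficients are the signed maximal minors of this matrix. Then $J_xw_{x,u}=0$, and

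$$\Delta(x,u)=\det H_x(w_{x,u})$$

is a polynomial in $(x,u)$. If $u_1=w$ and $J_zp^0,J_zu_2,\dots,J_zu_\ell$ form a basis, then $w_{z,u}$ is a nonzero multiple of $w$. So $\Delta(z,\cdot)$ is not identically zero. Also, because $k+2d\le\ell$, condition (c) holds on the span of $u_1,\dots,u_\ell$ for all $u$ outside a proper algebraic set.

Fix a real $u$ for which (c) holds and $\Delta(z,u)\ne0$. It suffices to prove the theorem with $V$ replaced by the span of $p^0,u_1,\dots,u_\ell$. On this span $J_z$ has rank $\ell$ and a nonzero kernel, so now $\dim V=\ell+1$. Write $\Delta(x)=\Delta(x,u)$, a nonzero real polynomial. Where $\Delta(x)\ne0$, the space $L_x$ is spanned by $w_{x,u}$. Therefore

$$0\ne q\in L_x,\quad\det H_x(q)=0\qquad\text{imply}\qquad\Delta(x)=0. \tag{3.1}$$

*Step 2. The manifold of configurations.* Shrink the given neighborhood until $H_x(p)$ is positive definite and (c) holds throughout it. Let $S$ be the set of its points $(x,p)$ with $J_xp=0$. At any pair $(x,q)$ with $J_xq=0$, the derivative of $(x,q)\mapsto J_xq$ is

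$$(\dot x,\dot q)\mapsto J_x\dot q+(0;\,H_x(q)\dot x). \tag{3.2}$$

On $S$ this map is onto, since the value functionals are independent and the Hessian is invertible. Hence $S$ is a smooth manifold. Let $\ell-c$ be the largest rank of $J_x$ on $S$, and suppose for a contradiction that $c\ge1$. Replace $S$ by the nonempty open subset where this rank is attained.

Let $\Lambda_x$ be the space of those $\lambda=(\lambda_1,\dots,\lambda_k)\in R^{dk}$ for which $q\mapsto\sum_i\lambda_i'\nabla q(x_i)$ is, on $V$, a linear combination of the values $q(x_1),\dots,q(x_k)$. The annihilator of the range of $J_x$ projects bijectively onto $\Lambda_x$. Thus $\dim\Lambda_x=c$, and $(0;\eta)$ lies in the range of $J_x$ iff $\lambda'\eta=0$ for all $\lambda\in\Lambda_x$. By (c),

$$\text{every nonzero }\lambda\in\Lambda_x\text{ has at least three nonzero blocks }\lambda_i. \tag{3.3}$$

By (3.2), the projection $(x,p)\mapsto x$ carries the tangent space of $S$ onto

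$$\{\xi:\ \lambda'H_x(p)\xi=0\ \text{ for all }\lambda\in\Lambda_x\},$$

which has codimension $c$. By the constant rank theorem we may shrink $S$ so that its projection is a submanifold $T$ of $R^{dk}$ of codimension $c$. The tangent space $T_x$ of $T$ is the orthogonal complement of $\Lambda_x$ for the inner product $H_x(p)$. In particular

$$R^{dk}=T_x\oplus\Lambda_x. \tag{3.4}$$

Since $J_x$ has constant rank on $T$, the spaces $L_x$ and $\Lambda_x$ form smooth vector bundles over $T$, of ranks $c+1$ and $c$. Given any $q\in L_x$ and $\xi\in T_x$, take a curve $(x(t),q(t))$ in the first bundle through $(x,q)$ with $\dot x=\xi$. The expression (3.2) vanishes on its velocity, and so

$$\lambda'H_x(q)\xi=0\qquad\text{for all }x\in T,\ q\in L_x,\ \lambda\in\Lambda_x,\ \xi\in T_x. \tag{3.5}$$

*Step 3. Third derivatives.* Fix $x\in T$ and $q\in L_x$. Let $K=\ker H_x(q)=K_1\oplus\dots\oplus K_k$, where $K_i$ is the kernel of the $i$th block. By (3.4) and (3.5),

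$$K=M\oplus N,\qquad M=K\cap T_x,\qquad N=K\cap\Lambda_x.$$

This sum is orthogonal for the block diagonal inner product $H_x(p)$, where $(x,p)\in S$. A vector of $K_i\oplus K_j$ orthogonal to the projection of $M$ is orthogonal to $M$ itself. It therefore lies in $N$, and is zero by (3.3). Hence

$$M\text{ projects onto }K_i\oplus K_j\qquad\text{for all }i\ne j. \tag{3.6}$$

Let $\theta_i$ be the trilinear form of third derivatives of $q$ at $x_i$, and let $\theta$ be their sum, as in Lemma 3.1. Take $\xi,\eta\in M$ and $\lambda\in N$, and a curve $(x(t),q(t))$ as above with $\dot x=\xi$. Since $H_x(q)\xi=0$, (3.2) gives $\dot q\in L_x$. By subtracting from $q(t)$ the product of $t$ and a smooth section through $\dot q$, we may arrange that $\dot q=0$.

Extend $\eta$ and $\lambda$ smoothly to $\eta(t)\in T_{x(t)}$ and $\lambda(t)\in\Lambda_{x(t)}$. By (3.5),

$$\lambda(t)'H_{x(t)}(q(t))\,\eta(t)=0.$$

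Differentiate at $t=0$. The terms containing $\dot\lambda$ and $\dot\eta$ vanish because $\eta,\lambda\in K$. What remains is $\theta(\xi,\eta,\lambda)=0$. Lemma 3.1 now gives

$$\theta(u,v,\lambda)=0\qquad\text{for all }u,v\in K,\ \lambda\in N. \tag{3.7}$$

*Step 4. Motions which leave the polynomial fixed.* Let $x\in T$ and $\lambda\in\Lambda_x$. By (3.5), the linear map $q\mapsto H_x(q)\lambda$ sends $L_x$ into the annihilator of $T_x$. These spaces have dimensions $c+1$ and $c$, so the map has a nonzero kernel.

Let $U$ be the nonempty open set of pairs $(x,\lambda)$, with $x\in T$ and $0\neq\lambda\in\Lambda_x$, at which this map has its largest rank. The kernels form a vector bundle over $U$. Removing the zero section, we obtain a manifold

$$E=\{(x,\lambda,q):\ (x,\lambda)\in U,\ 0\ne q\in L_x,\ H_x(q)\lambda=0\},$$

whose projections to $U$ and to $T$ are submersions. Its tangent vectors $(\dot x,\dot\lambda,\dot q)$ make (3.2) vanish and satisfy

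$$H_x(\dot q)\lambda+H_x(q)\dot\lambda+\theta(\dot x,\cdot\,,\lambda)=0. \tag{3.8}$$

We claim that *at each point $(x,\lambda,q)$ of $E$, and for each $\xi\in M$, there is a tangent vector with $\dot x=\xi$ and $\dot q=0$.*

Start with any tangent vector $(\xi,\dot\lambda,\dot q)$. By (3.2), $\dot q\in L_x$. Since $\lambda\in N$, (3.7) and (3.8) show that $H_x(\dot q)\lambda$ annihilates $K$. It thus lies in the range of the symmetric matrix $H_x(q)$, and we may write

$$H_x(\dot q)\lambda=-H_x(q)(\mu+\eta),\qquad\mu\in\Lambda_x,\quad\eta\in T_x.$$

This equation and (3.5) show that $H_x(q)\eta$ annihilates both $T_x$ and $\Lambda_x$. It is therefore zero, and $H_x(\dot q)\lambda=-H_x(q)\mu$.

Since $E\to U$ is a submersion, there is a tangent vector $(0,\mu,q_1)$. By (3.2) and (3.8), $q_1\in L_x$ and $H_x(q_1)\lambda=-H_x(q)\mu$. So $\dot q-q_1$ belongs to the kernel which forms the fibre over $(x,\lambda)$, and $(0,0,\dot q-q_1)$ is tangent to $E$. Subtracting these two vectors from the first gives $(\xi,\dot\lambda-\mu,0)$, as claimed.

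*Step 5. Sliding the points.* Shrink $E$ to a nonempty open subset on which the map $(x,\lambda,q)\mapsto q$ has constant rank. The tangent vectors with $\dot q=0$ then form a smooth bundle. Shrink $E$ again so that, for each $i$, the linear map taking a vector of this bundle to its component $\dot x_i$ has constant rank.

At every point of $E$ we have $\lambda_i\in K_i$. By (3.6) and Step 4, $\lambda_i$ lies in the range of the $i$th of these maps. Taking preimages of least norm, we obtain smooth vector fields $Z_1,\dots,Z_k$ on $E$ such that

$$\dot q=0\quad\text{and}\quad\dot x_i=\lambda_i\qquad\text{along }Z_i.$$

Let $e=(x,\lambda,q)$ lie near a fixed point of $E$, and let $t$ be small. Define $\gamma_i(e,t)$ as the $x_i$-coordinate of the point reached from $e$ by following $Z_i$ for time $t$. The polynomial $q$ does not change along this flow, so $q$ and $\nabla q$ vanish at $\gamma_i(e,t)$. With $\gamma=(\gamma_1,\dots,\gamma_k)$ we therefore have

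$$q\in L_{\gamma(e,t)},\qquad\gamma(e,t)=x+t\lambda+t^2\rho(e,t), \tag{3.9}$$

where $\rho$ is smooth. Differentiating $\nabla q(\gamma_i)=0$ in $t$ gives $H_\gamma(q)\,\partial\gamma/\partial t=0$. Here $\partial\gamma/\partial t\ne0$ for small $t$, because $\lambda\neq0$. By (3.1), $\Delta(\gamma(e,t))=0$.

Finally, let $e$ range over a local section of $E\to U$. Use coordinates $(a,b)\in R^{dk-c}\times R^c$ on $U$, with $x=x(a)$ and $\lambda=\sum_jb_j\lambda^{(j)}(a)$ for a local frame $\lambda^{(1)},\dots,\lambda^{(c)}$ of $\Lambda$. By (3.9), the Jacobian matrix of $(a,b)\mapsto\gamma$ has columns

$$\partial x/\partial a_i+O(t)\qquad\text{and}\qquad t\,(\lambda^{(j)}+O(t)).$$

By (3.4), its determinant is $t^c(\kappa+O(t))$ with $\kappa\ne0$. For a small fixed $t\ne0$, the image of this map thus contains an open subset of $R^{dk}$. The nonzero polynomial $\Delta$ vanishes on that set, which is impossible. Hence $c=0$. ∎

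**Remark 3.1.** Condition (a) cannot be dropped. The plane sextic $\sum_{j=1}^2y_j^2(y_j-1)^2(y_j-2)^2$ and its nine zeroes satisfy (b) and (c) with $V=\mathscr P_6$. But the only sextics singular at nine general points are multiples of the square of the cubic through them, and these have singular Hessians.

## 4. Nonnegative polynomials with zeroes in general position.

In this section $d\ge2$, $D\ge4$ and $s=[D/2]$. Put

$$\Gamma=\{0,1,\dots,s-1\}^d,\qquad A^*=\{\alpha\in\Gamma:\ |\alpha|\le D-1\},$$

where $|\alpha|=\alpha_1+\dots+\alpha_d$. We start from the sum of squares which vanishes on $\Gamma$, as in [11] and [13]. Perturbing such a sum so as to retain only some of its zeroes is an idea of Hilbert and Robinson (see Reznick [17]). We first check that the grid is large enough.

**Lemma 4.1.** *If $(d,D)\notin\mathscr E$, then $A^*$ has at least $[m/(d+1)]$ elements.*

**Proof.** Let $G$ be the number of elements. We must show that $(d+1)(G+1)\ge m+1$.

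There are $m+1$ vectors $\beta$ of $d+1$ nonnegative integers with sum $D$. Consider the pairs $(\beta,i)$ such that $\beta_i\ge1$ and $\beta_j\le s-1$ for all $j\ne i$. There are $(d+1)G$ of them.

Call an entry *large* if it is at least $s$. No $\beta$ has three large entries. A vector with two large entries occurs in no pair, and a vector with one occurs in exactly one. A vector with none occurs in $h(\beta)$ pairs, where $h(\beta)$ is its number of nonzero entries.

Put $B=\binom{d+1}{2}$. The number of vectors with two large entries is $rB$, where $r=1$ for even $D$ and $r=d+1$ for odd $D$. Let $\sigma B$ be the sum of $h(\beta)-1$ over the vectors with no large entry. Then

$$(d+1)G-(m+1)=(\sigma-r)B,$$

and the required inequality becomes

$$\sigma+2/d\ge r. \tag{4.1}$$

We bound $\sigma$ from below by counting only the rearrangements of a single vector.

| $D$ | nonzero entries | lower bound for $\sigma$ | (4.1) follows for |
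|---|---|---|---|
| $4$ | $1,1,1,1$ | $(d-1)(d-2)/4$ | $d\ge2$ |
| even, $\ge6$ | $s-1,\ s-1,\ 2$ | $2(d-1)/3$ | $d\ge2$ |
| $5$ | $1,1,1,1,1$ | $(d-1)(d-2)(d-3)/15$ | $d\ge7$ |
| $7$ | $2,2,2,1$ | $(d-1)(d-2)$ | $d\ge4$ |
| $9$ | $3,3,2,1$ | $3(d-1)(d-2)$ | $d\ge3$ |
| odd, $\ge11$ | $s-1,\ s-1,\ 3$ | $2(d-1)$ | $d\ge2$ |

The pairs not covered are exactly those in $\mathscr E$. ∎

**Theorem 4.1.** *Let $d\ge2$ and $D\ge4$, and suppose that $(d,D)\notin\mathscr E$ and (2.1) holds. Put $k=[m/(d+1)]$. There is a nonempty open set of configurations $(x_1,\dots,x_k)$ in the interior of $\Omega$, each of which is the exact zero set in $\Omega$ of a member of $\mathscr P_D$ nonnegative on $\Omega$. If $D$ is even, these polynomials may be taken nonnegative on $R^d$.*

**Proof.** Note that $k\geq2$. Since $\mathscr P_D$ is invariant under affine maps, we may choose coordinates so that $\Gamma$ lies in the interior of $\Omega$. By Lemma 4.1 we may let $A$ consist of the first $k$ elements of $A^*$, in an order of nondecreasing $|\alpha|$. If $\alpha\in A$ and $0\le\beta\le\alpha$ coordinatewise, then $\beta\in A$.

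For a multi-index $\beta$ let $b_\beta(y)=\prod_j\binom{y_j}{\beta_j}$, a polynomial of degree $|\beta|$. At $\alpha\in\Gamma$ it is positive if $\beta\le\alpha$ and zero otherwise. The matrix $(b_\beta(\alpha))_{\alpha,\beta\in A}$ is triangular with unit diagonal. Hence the values at the points of $A$ are independent functionals on $\mathscr P_D$.

The polynomial

$$g=\sum_{\beta\notin A,\ |\beta|\le D}b_\beta$$

vanishes on $A$. It is positive on $\Gamma\setminus A$. Indeed, for $\alpha\in\Gamma\setminus A$ take a minimal $\beta\le\alpha$ outside $A$. Lowering one coordinate of $\beta$ by one gives a point of $A$, so $|\beta|\le D$, and $b_\beta$ contributes a positive term to $g(\alpha)$.

Next let

$$F_j(y)=\prod_{a=0}^{s-1}(y_j-a),\qquad F=\sum_{j=1}^dF_j^2\in\mathscr P_D.$$

Given distinct $\alpha,\beta\in A$, choose an affine function $h$ with $h(\alpha)=1$ and $h(\beta)=0$. The polynomials $hF_1,\dots,hF_d$ have degree $s+1\le D$ and vanish on $A$. Their gradients vanish at $\beta$ and form a basis at $\alpha$. Together with the independence of the values, this shows that the configuration $A$ satisfies condition (c) of Theorem 3.1 with $V=\mathscr P_D$. So does every configuration close enough to $A$.

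The zero set of $F$ is $\Gamma$, and its Hessian is positive definite there. Choose small disjoint closed balls $B_\alpha$ in the interior of $\Omega$, centered at the points $\alpha\in\Gamma$. There is an open neighborhood $\mathscr U$ of $F$ in $\mathscr P_D$ such that every $p\in\mathscr U$ has the following properties.

(i) The Hessian of $p$ is positive definite on each $B_\alpha$, and $p$ has a unique critical point $z_\alpha(p)$ in the interior of $B_\alpha$. This point depends smoothly on $p$.

(ii) $p$ is positive on $\Omega$ outside the balls. If $D$ is even, $p$ is positive on all of $R^d$ outside the balls.

The last assertion holds because, for even $D$, the leading form $\sum_jy_j^D$ of $F$ is positive definite. Outside the balls, $F(y)$ then exceeds a positive multiple of $(1+\|y\|)^D$.

Let $\mu_\alpha(p)=p(z_\alpha(p))$, the minimum of $p$ on $B_\alpha$. Its differential at $F$ is evaluation at $\alpha$. The equations $\mu_\alpha=0$, $\alpha\in A$, therefore define a manifold near $F$, and $g$ is tangent to it. Take a curve $p_t=F+tg+O(t^2)$ in this manifold. For small $t>0$,

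$$\mu_\alpha(p_t)=t\,g(\alpha)+O(t^2)>0,\qquad\alpha\in\Gamma\setminus A.$$

Fix such a $t$, small enough that $p^0=p_t$ and $x^0=(z_\alpha(p^0))_{\alpha\in A}$ satisfy (b) and (c) of Theorem 3.1. Condition (a) holds by Lemmas 2.2 and 2.3.

Let $\mathscr W$ be the open set of pairs $(x,p)$ such that $p\in\mathscr U$, $\mu_\alpha(p)>0$ for $\alpha\in\Gamma\setminus A$, and $x_\alpha$ is interior to $B_\alpha$ for $\alpha\in A$. It contains $(x^0,p^0)$. If $(x,p)\in\mathscr W$ and $J_xp=0$, then by (i) and (ii) the polynomial $p$ is nonnegative on $\Omega$, with zeroes exactly at the points of $x$. For even $D$ the same is true on $R^d$.

Theorem 3.1 supplies such a pair with $J_x$ onto. For every $\tilde x$ near $x$ the map $J_{\tilde x}$ is also onto, so the orthogonal projection $\tilde p$ of $p$ on $\ker J_{\tilde x}$ is near $p$. Thus $(\tilde x,\tilde p)\in\mathscr W$ and $J_{\tilde x}\tilde p=0$. These $\tilde x$ form the required open set. ∎

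## 5. The least sample size.

**Theorem 5.1.** *Let $f$ be a strictly positive density on a compact convex set $\Omega\subset R^d$ with nonempty interior, and let $D\ge1$.*

(i) *If $n\ge\nu(d,D)$, the restricted maximum likelihood estimate in the family (1.1) exists almost surely.*

(ii) *If $1\le n<\nu(d,D)$ and $(d,D)\notin\mathscr E$, it fails to exist with positive probability.*

**Proof.** Part (i) is Theorem 2.1.

For (ii), suppose first that $d=1$, or $D\le3$, or $(d,D)$ is one of the four pairs listed in (2.1). In each of these cases $\nu(d,D)=\binom{[D/2]+d}{d}$. By Lemmas 2.4 and 2.1, the estimate exists for no sample of size $n$.

In every other case Theorem 4.1 applies, and $n\le k=[m/(d+1)]$. The first $n$ points of the configurations in that theorem fill a nonempty open subset of $\Omega^n$. This set has positive probability, and by Lemma 2.1 the estimate does not exist on it. ∎

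For even degrees there are no excluded pairs, and the result has a purely algebraic form.

**Corollary 5.1.** *Let $D\geq2$ be even and $d\ge1$. Consider the configurations of $n$ points in $R^d$ at which some nonzero member of $\mathscr P_D$, nonnegative on $R^d$, vanishes. They form a set with nonempty interior if $n<\nu(d,D)$, and a set of measure zero otherwise.*

**Proof.** For even $D$, the polynomials used in the proof of Theorem 5.1(ii) are nonnegative on $R^d$. The second assertion follows from Theorem 2.1 and Lemma 2.1, applied to the uniform densities on cubes increasing to $R^d$. ∎

**Remark 5.1.** For $d=1$ the least sample size is $[m/2]+1$, one less than the size shown to suffice in [12]. For quartics in ten variables there are $1000$ parameters. Squares show that $66$ observations are needed, and the exact number is $91$.

**Remark 5.2.** The threshold concerns existence with probability one. For $\binom{[D/2]+d}{d}\le n<\nu(d,D)$ our proof gives no estimate of the probability of failure, which may be very small. The eight pairs in $\mathscr E$ are excluded only because $A^*$ has too few points. We have not determined whether $\nu(d,D)$ is the threshold in those cases.

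## REFERENCES

[1] Alexander, J. and Hirschowitz, A. (1995). Polynomial interpolation in several variables. *J. Algebraic Geom.* **4** 201–222.

[2] Arbarello, E. and Cornalba, M. (1981). Footnotes to a paper of Beniamino Segre. *Math. Ann.* **256** 341–362.

[3] Ballico, E. (2005). On the weak non-defectivity of Veronese embeddings of projective spaces. *Cent. Eur. J. Math.* **3** 183–187.

[4] Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory.* Wiley, Chichester.

[5] Barron, A. R. and Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* **19** 1347–1369.

[6] Bernstein, D. I., Gortler, S. J. and Theran, L. (2023). Maximum likelihood thresholds of generic linear concentration models. Preprint.

[7] Blekherman, G., Iliman, S. and Kubitzke, M. (2015). Dimensional differences between faces of the cones of nonnegative polynomials and sums of squares. *Int. Math. Res. Not.* **2015** 8437–8470.

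[8] Blekherman, G. and Sinn, R. (2019). Maximum likelihood threshold and generic completion rank of graphs. *Discrete Comput. Geom.* **61** 303–324.

[9] Chiantini, L. and Ciliberto, C. (2002). Weakly defective varieties. *Trans. Amer. Math. Soc.* **354** 151–178.

[10] Chiantini, L., Ottaviani, G. and Vannieuwenhoven, N. (2017). On generic identifiability of symmetric tensors of subgeneric rank. *Trans. Amer. Math. Soc.* **369** 4021–4042.

[11] Choi, M.-D., Lam, T.-Y. and Reznick, B. (1980). Real zeros of positive semidefinite forms. I. *Math. Z.* **171** 1–26.

[12] Crain, B. R. (1974). Estimation of distributions using orthogonal expansions. *Ann. Statist.* **2** 454–463.

[13] di Dio, P. J. and Kummer, M. (2021). The multidimensional truncated moment problem: Carathéodory numbers from Hilbert functions. *Math. Ann.* **380** 267–291.

[14] Gross, E. and Sullivant, S. (2018). The maximum likelihood threshold of a graph. *Bernoulli* **24** 386–407.

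[15] Harris, J. (1986). On the Severi problem. *Invent. Math.* **84** 445–461.

[16] Mella, M. (2006). Singularities of linear systems and the Waring problem. *Trans. Amer. Math. Soc.* **358** 5523–5538.

[17] Reznick, B. (2007). On Hilbert's construction of positive polynomials. arXiv:0707.2156.

[18] Uhler, C. (2012). Geometry of maximum likelihood estimation in Gaussian graphical models. *Ann. Statist.* **40** 238–261.

[19] Wu, X. (2010). Exponential series estimator of multivariate densities. *J. Econometrics* **156** 354–366.
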